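\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Limits to the Approximate Decomposition of Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Pauly find Nash equilibria by splitting a bimatrix game into sums and products of smaller games. Their tests need exact payoffs and suitably ordered strategies. We study the cost of dropping both requirements, measuring the distance between games by the gains from unilateral deviations. For games of size $S$, the distance to the nearest reordered product is NP-hard to approximate within $S^{\rho}$, for every $\rho<1$. For games without strictly dominated strategies we achieve a constant ratio in polynomial time. There, every ratio below $3/2$ remains NP-hard, even for games close to one built from $1\times1$ games.
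\end{abstract}

\section{Introduction}
In a bimatrix game $(A,B)$, one player chooses a row $i$ and the other a column $j$, and they are paid $A_{ij}$ and $B_{ij}$ respectively. The size $S$ of the game is the number of pairs $(i,j)$. Computing a Nash equilibrium is PPAD-complete \cite{cdt}, so efficient algorithms are expected to need some structure in the input.

Jiang and Pauly \cite{jp} use algebraic structure. They test whether a game is a \emph{sum} or a \emph{product} of smaller games, solve these recursively, and combine the equilibria. The resulting algorithm is fixed-parameter tractable in the size $\lambda$ of the largest component. As they point out, few games pass these tests. A product will usually fail if its strategies are shuffled, or if one payoff is slightly wrong. Neither defect matters much to the players: if $G$ is within $\eps$ of a reordered product $H$, then every equilibrium of $H$ is a $2\eps$-equilibrium of $G$. The natural improvement of the algorithm would therefore look for a nearby game that decomposes after reordering.

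In this paper we show how far such an improvement can go. The answer depends on strictly dominated strategies, whose removal is an optional step in \cite{jp}. Distances below are those of Definition~\ref{def:dist}.
\begin{enumerate}
\item For arbitrary games and constants $0<\rho<\theta<1$, it is NP-hard to distinguish games within distance $1$ of a reordered product with $\lambda\le S^\theta$ from games at distance at least $S^\rho$ from every decomposable game (Theorem~\ref{thm:general}).
\item For games without strictly dominated strategies and any $\eta>0$, it is NP-hard to distinguish games within $1+\eta$ of a reordered game with $\lambda=1$ from games at distance at least $3/2$ from every decomposable game (Theorem~\ref{thm:undominated}). So a small parameter does not help.
\item For games without strictly dominated strategies, a nearest reordered product of two factors can be approximated within a (large) constant ratio in polynomial time (Theorem~\ref{thm:algorithm}). So the second result is optimal up to the value of the constant.
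\end{enumerate}
The lower bounds concern finding the decomposition. Our hard instances are zero-sum, and those for the first result have a single column, so their equilibria are easy to find by other means.

Products of games go back to \cite{pauly}. We know of no earlier hardness result or approximation algorithm for recognizing them. For other products under an unknown order, exact recognition is polynomial for Cartesian products of matrices \cite{aprile}, and at least as hard as graph isomorphism for direct products of graphs \cite{calderoni}. Making a graph a Cartesian product by adding or by removing few edges is NP-hard \cite{feigenbaum}. A one-column game is a reordered product precisely if its payoffs form a Minkowski sum of multisets. The complexity of that exact problem was raised in \cite{margara} and is not addressed here. Hardness is known for sets in place of multisets \cite{kimroush,abboud}. It is also known for distributions whose factors may have arbitrary weights \cite{bausch}, where it survives perturbing the weights. In our setting the weights are fixed and the values are perturbed.

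\section{Products, Sums and Distances}

\subsection{Products and sums}
\begin{definition}[\cite{jp}]
Let $(A^1,B^1)$ and $(A^2,B^2)$ be games. Their \emph{product} has rows $(i_1,i_2)$, columns $(j_1,j_2)$, and payoffs $A^1_{i_1j_1}+A^2_{i_2j_2}$ and $B^1_{i_1j_1}+B^2_{i_2j_2}$. Their \emph{sum} via $K$ has the two games as diagonal blocks and payoffs $(K,-K)$ elsewhere. Here $K$ must exceed the absolute value of every payoff of both games.
\end{definition}

A \emph{reordered product} is obtained by permuting the rows and columns of a product in which neither factor is $1\times1$. A game is \emph{decomposable} if it is a reordered product or a reordered sum. It is \emph{$\lambda$-decomposable} if, up to reordering, it can be built by sums and products from games of size at most $\lambda$.

A row is \emph{strictly dominated} if another row pays the first player more in every column, and likewise for columns and the second player. We call a game without strictly dominated rows or columns \emph{reduced}.

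\subsection{Distances}
\begin{definition}\label{def:dist}
For $G=(A,B)$, let $\|G\|_\infty$ be the largest absolute value of a payoff, and let
\[\|G\|=\tfrac12\max_{i,i',j,j'}\max\{|A_{ij}-A_{i'j}|,\ |B_{ij}-B_{ij'}|\}.\]
The \emph{distance} between games $G$ and $H$ with the same strategies is $\|G-H\|$.
\end{definition}

This is half the maximum pairwise difference of \cite{candogan}. If $\|G-H\|\le\eps$, the gain from any unilateral deviation differs by at most $2\eps$ between the two games. Hence equilibria of $H$ are $2\eps$-equilibria of $G$. We have $\|G\|\le\|G\|_\infty$, and our lower bounds will hold for both notions.

If the orders of the strategies and the dimensions of the factors are fixed, then the products form a linear space. A nearest one can then be found by linear programming. All the difficulty lies in choosing the orders.

For a vector $x$ let $\osc(x)=\max_jx_j-\min_jx_j$. We write $M_i$ for row $i$ of a matrix $M$, and call $M_{ij}-M_{i'j}-M_{ij'}+M_{i'j'}$ a \emph{rectangle sum}.

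\begin{lemma}\label{lem:osc}
The following statements hold, as do their analogues for columns.
\begin{enumerate}
\item Let $\|G-H\|\le\eps$, and let $M,M'$ be the payoff matrices of the same player in $G,H$. Then corresponding rectangle sums differ by at most $4\eps$, and so do $\osc(M_i-M_{i'})$ and $\osc(M'_i-M'_{i'})$.
\item If $M$ is a payoff matrix of a product whose factors have matrices $M^1,M^2$, then
\[\osc(M_{(i_1,i_2)}-M_{(i_1',i_2')})=\osc(M^1_{i_1}-M^1_{i_1'})+\osc(M^2_{i_2}-M^2_{i_2'}).\]
\end{enumerate}
\end{lemma}
\begin{proof}
A rectangle sum consists of two differences within columns, and also of two differences within rows. Moreover, $\osc(M_i-M_{i'})$ is the largest rectangle sum on the rows $i,i'$. This gives (1). In (2) the difference of the rows has the form $x_{j_1}+x'_{j_2}$, where $j_1$ and $j_2$ vary independently.
\end{proof}

\section{Examples}\label{sec:examples}
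Each lower bound grows out of a small example. Both examples are zero-sum, and we give only the first player's payoffs.

For $|a|<K_2<\dots<K_q$, let $D(a;K_2,\dots,K_q)$ be the $q\times q$ game with payoff $a$ on the diagonal and $K_{\max(i,j)}$ in every other position $(i,j)$. For instance,
\[D(a;K_2,K_3)=\begin{pmatrix}a&K_2&K_3\\K_2&a&K_3\\K_3&K_3&a\end{pmatrix}.\]
This is an iterated sum of $1\times1$ games, so a product of two such games is $1$-decomposable. Let $a=-1$ and let all $K_i$ be close to $1$. If errors of about $1$ are allowed, then an observed payoff $-2$ must lie on the diagonal, a payoff $2$ must lie off it, and a payoff $0$ may do either. This is enough to encode a graph.

The second example shows that the errors can be much smaller than the uncertainty they cause. A one-column game is a list of numbers, and a product lists all pairwise sums. Let
\[X_h=(0,1,2,3,4,\ \ 10+h,\ \ 20,21,22,23,24),\qquad Y=(0,10).\]
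After sorting, we have
\begin{align*}
X_0\times Y&=(0,\dots,4,\ \ \mathbf{10},10,11,12,13,14,\ \ \mathbf{20},20,21,22,23,24,\ \ 30,\dots,34),\\
X_4\times Y&=(0,\dots,4,\ \ 10,11,12,13,14,\mathbf{14},\ \ 20,21,22,23,24,\mathbf{24},\ \ 30,\dots,34).
\end{align*}
One payoff of the factor has moved by $4$, but no entry of the sorted product has moved by more than $1$. Each copy of the moving payoff lies on a chain of consecutive integers, which absorbs the change. A chain of length $k$ hides a change of $k$ in the same way.

\section{The lower bounds}

\subsection{Arbitrary games}
\begin{theorem}\label{thm:general}
Fix $0<\rho<\theta<1$. Given a one-column zero-sum game $G$ of size $S$ with polynomially bounded integer payoffs, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item $\|G-H\|_\infty\le1$ for some $S^\theta$-decomposable reordered product $H$;
\item $\|G-H\|\ge S^\rho$ for every decomposable game $H$.
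\end{enumerate}
\end{theorem}

We store truth values in moving payoffs, and hide all their copies under chains, except in places where the three variables of a clause meet. The general idea of masking the unwanted parts of a construction also appears in \cite{abboud,bausch}.

\begin{proof}
We reduce from positive 1-in-3 satisfiability, which is NP-complete \cite[LO4]{gj}. The input consists of three-element clauses $C_1,\dots,C_\kappa\subseteq\{1,\dots,\nu\}$. The question is whether some truth assignment makes exactly one variable of each clause true.

Fix an integer $t\ge1/\theta$ and positive integers $a,b$ with
\begin{equation}\label{eq:parameters}
\rho<\frac{a}{a+t+bt}<\frac{a+t}{a+t+bt}<\theta .
\end{equation}
To find them, choose $a,b$ with $\rho<a/(a+bt)<\theta$ and multiply both by a large integer. By adding unused variables and repeating clauses, we may assume that $\nu$ is large and $\kappa=\nu^b$. Put $k=\nu^a$. All intervals below are intervals of integers.

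\medskip\noindent\emph{The factors.}
An \emph{item} has a \emph{tag} and an \emph{offset}. The tag is a Laurent monomial in $w,y_1,\dots,y_t,z_1,\dots,z_t$, and the offset lies in $[0,k]$. For $c\in\mathbb Z^t$ write $y^c=\prod_sy_s^{c_s}$. Let $Z=\{-2\nu\}\cup[0,\nu]$. The list $X$ contains the following items:
\begin{itemize}
\item one \emph{anchor}, with tag $w$ and offset $0$;
\item for each $s\in[1,t]$ and $v\in[1,\nu]$, a \emph{variable item} with tag $y_s^v$ and offset $0$;
\item for each $c\in[-3\nu,3\nu]^t\setminus Z^t$, a \emph{mask} made of $5^t$ chains. A chain consists of $k$ items with tag $y^c$ and offsets $1,\dots,k$.
\end{itemize}
Let $\overline X$ be the sum of the tags of all these items. For $s\in[1,t]$, the list $Y_s$ contains items of offset $0$ whose tags are the terms, with multiplicity, of
\[\overline Y_s=\bigl(1+2y_s^{2\nu}\bigr)+\sum_{l=1}^{\kappa}z_sy_s^{10\nu l}\Bigl(1+y_s^{2\nu}+\sum_{v\in C_l}y_s^{-v}\Bigr).\]
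We call the brackets \emph{blocks} $0,1,\dots,\kappa$. The exponent of an item inside its bracket is its \emph{position}. Every block has at most five items, exactly one of them at position $0$ and at least one at position $2\nu$. The negative of every position lies in $Z$.

The ring of Laurent polynomials over $\mathbb Z$ has unique factorization, and its units are the monomials up to sign. In this ring $\overline X,\overline Y_1,\dots,\overline Y_t$ are irreducible. Indeed, $\overline X$ is $w$ plus a nonzero polynomial free of $w$. The polynomial $\overline Y_s$ has degree one in $z_s$, and its two coefficients are coprime. For $1+2y_s^{2\nu}$ is irreducible, by Eisenstein's criterion applied to its reversal, and it does not divide the other coefficient, whose leading coefficient is $1$.

\medskip\noindent\emph{The rows.}
The rows of $G$ are the tuples $(x,u_1,\dots,u_t)\in X\times Y_1\times\dots\times Y_t$. The tag of a row is the product of the tags of its items. A \emph{cell} is the set of all rows with a given tag. A \emph{variable row} is one in which $x$ is a variable item.

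The tag of a row contains $w$ exactly if $x$ is the anchor. For any other row, let $c\in\mathbb Z^t$ be the exponent vector of $x$ plus the vector of positions of $u_1,\dots,u_t$. As $c\in[-4\nu,5\nu]^t$, the tag determines both $c$ and the blocks $l_1,\dots,l_t$ of $u_1,\dots,u_t$. Cells with $c=0$ are \emph{test cells}. We need two properties.

(a) \emph{A test cell consists of one row for each pair $(s,v)$ with $l_s\ge1$ and $v\in C_{l_s}$, and this row uses the variable item $y_s^v$.} If $c=0$, the exponent vector of $x$ lies in $Z^t$, so $x$ is a variable item $y_s^v$. Then $u_s$ must be the unique item at position $-v$ of its block. Every other $u_{s'}$ must be the unique item at position $0$ of its block.

(b) \emph{Any other cell with a variable row has at most $5^t$ of them, and contains a whole mask combined with some fixed $u_1,\dots,u_t$.} There are at most $5^t$ choices of $u_1,\dots,u_t$ in the given blocks, and distinct variable items have distinct tags. This gives the bound. Next, the presence of a variable row implies $c\in[-\nu,3\nu]^t$. If $c\notin Z^t$, take the mask with tag $y^c$ and all positions $0$. Otherwise $c\in[0,\nu]^t$, and $c_s\ge1$ for some $s$. Then $c_s-2\nu\in[1-2\nu,-\nu]$ is not in $Z$. Take the mask with tag $y^cy_s^{-2\nu}$, position $2\nu$ for $u_s$, and position $0$ for the others.

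\medskip\noindent\emph{The payoffs.}
A row inherits the offset of its item $x$, with one exception. In each test cell and for each $s$ with $l_s\ge1$, we pick one of the three rows belonging to $s$ and give it offset $k$.

Let $Q$ be an integer exceeding four times the largest absolute exponent in any tag of a row. For a monomial $\tau$ with exponents $r_0,\dots,r_{2t}$, put $e(\tau)=\sum_ir_iQ^i$. Then $e(\tau\tau')=e(\tau)+e(\tau')$. For tags of rows, $e(\tau_1)+e(\tau_2)=e(\tau_3)+e(\tau_4)$ implies $\tau_1\tau_2=\tau_3\tau_4$. A row with tag $\tau$ and offset $o$ pays the first player
\[F=3k\,e(\tau)+o .\]

The game $G=(F,-F)$ is computable in polynomial time, and its payoffs are polynomially bounded. We have $|X|=\Theta(\nu^{a+t})$, $|Y_s|=\Theta(\nu^b)$ and $S=\Theta(\nu^{a+t+bt})$. By \eqref{eq:parameters} and $t\ge1/\theta$, for large $\nu$ all the lists have at most $S^\theta$ items, and $k/4\ge S^\rho$.

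\medskip\noindent\emph{A solution gives a nearby product.}
Given a solution, change the offset of each variable item $y_s^v$ with $v$ true to $k$. Turn the lists into one-column zero-sum games by the formula $3k\,e(\tau)+o$, and take their product. It has the same cells as $G$, so it suffices to match the offsets within each cell up to an error of $1$.

Cells without variable rows agree. By (a), a test cell has the offsets $0,0,k$ for each $s$ with $l_s\ge1$, in both games. In any remaining cell, at most $5^t$ offsets have changed from $0$ to $k$. By (b), each of them can be given a chain of its own. We then match $0,1,\dots,k-1,k$ with $1,2,\dots,k,k$. This proves that case (1) holds.

\medskip\noindent\emph{A nearby decomposable game gives a solution.}
Suppose that $H$ is decomposable and $\|G-H\|<k/4$. A sum has at least two columns, so $H$ is a reordered product. Index the rows accordingly by pairs $(i,j)$, where each index takes at least two values. Write $\tau(i,j)$ and $o(i,j)$ for their tags and offsets in $G$.

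Consider the alternating sum over the four rows $(i,j),(i',j),(i',j'),(i,j')$. For the payoffs of $H$ it vanishes, so for $F$ its absolute value is below $k$. The offsets contribute at most $2k$ in absolute value, and the tags contribute a multiple of $3k$. The latter contribution is therefore zero. Hence
\begin{gather}
\tau(i,j)\,\tau(i',j')=\tau(i',j)\,\tau(i,j'),\label{eq:tags}\\
|o(i,j)-o(i',j)+o(i',j')-o(i,j')|<k.\label{eq:offsets}
\end{gather}
By \eqref{eq:tags}, there are monomials with $\tau(i,j)=\tau_1(i)\tau_2(j)$. So $\overline X\prod_s\overline Y_s$ is the product of the two non-units $\sum_i\tau_1(i)$ and $\sum_j\tau_2(j)$. After possibly exchanging them and moving a monomial from one to the other, unique factorization gives
\[\sum_i\tau_1(i)=\overline X\prod_{s\in T}\overline Y_s,\qquad\sum_j\tau_2(j)=\prod_{s\notin T}\overline Y_s\]
for a proper subset $T$ of $[1,t]$. Fix some $s\notin T$.

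Every $\overline Y_{s'}$ has constant term $1$. We can therefore choose an index $i_0$ with $\tau_1(i_0)=w$, and for each variable $v$ an index $i_v$ with $\tau_1(i_v)=y_s^v$. Likewise, for each $l$ and $v\in C_l$ there is an index $j_{lv}$ with $\tau_2(j_{lv})=z_sy_s^{10\nu l-v}$.

The three rows $(i_v,j_{lv})$ with $v\in C_l$ are distinct and have the tag $z_sy_s^{10\nu l}$. By (a) they make up the whole of that test cell, so their offsets are $0,0,k$ in some order. All rows $(i_0,j)$ have a tag containing $w$, and thus offset $0$. So \eqref{eq:offsets} gives $|o(i_v,j)-o(i_v,j')|<k$ for all $j,j'$. It follows that $o(i_v,j_{lv})\in\{0,k\}$ is the same for all clauses $C_l$ containing $v$. Declaring $v$ true when this offset is $k$ gives a solution. Thus, if there is no solution, case (2) holds.
\end{proof}

The games in this proof have many strictly dominated rows. However, the game $(0,F)$ is reduced, and the same proof applies to it if $\|\cdot\|$ is replaced by $\|\cdot\|_\infty$.

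\begin{corollary}\label{cor:general}
For every $\rho<1$, the distance to the nearest reordered product is NP-hard to approximate within $S^\rho$. If distance is measured by $\|\cdot\|_\infty$, this holds even for reduced games.
\end{corollary}

\subsection{Reduced games}
\begin{theorem}\label{thm:undominated}
Fix $\eta>0$. Given a reduced zero-sum game $G$ whose first player has payoffs in $\{-2,2,100,102,202\}$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item $\|G-H\|_\infty\le1+\eta$ for some $1$-decomposable reordered product $H$;
\item $\|G-H\|\ge3/2$ for every decomposable game $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\eta<1$. It is NP-complete to decide whether a tripartite graph with three parts of size $q$ can be partitioned into triangles. This is three-dimensional matching for pairwise consistent triples \cite[SP1]{gj}. We may assume that every vertex lies in a triangle.

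Call the given vertices \emph{ordinary}. Add a \emph{special} vertex to each part, and join the three special vertices to each other. Define a pseudometric $h$ and a matrix $N$ on the vertices by
\begin{align*}
h(u,v)&=[\text{$u,v$ lie in different parts}]+[\text{exactly one of $u,v$ is special}],\\
N_{uv}&=\begin{cases}-2&\text{if }u=v,\\0&\text{if $uv$ is an edge},\\2&\text{otherwise.}\end{cases}
\end{align*}
Let $M_{uv}=100\,h(u,v)+N_{uv}$ and $G=(M,-M)$. The matrix $M$ is symmetric and takes the stated values. Its diagonal entries are $-2$ and all others are at least $2$, so $G$ is reduced. For the same reason,
\begin{equation}\label{eq:diag}
M_{uu}-M_{vu}-M_{uv}+M_{vv}\le-8\qquad\text{for all }u\ne v .
\end{equation}

Suppose there is a partition into triangles. Number them $1,\dots,q$, and give the special triangle the number $q+1$. Identify each vertex with the pair formed by its triangle and its part. Choose $1<K_2<\dots<K_q\le1+\eta/2$, and let
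\[H=D(-1;K_2,\dots,K_q,101)\times D(0;100,100+\eta/2).\]
If $u,v$ lie in the same triangle, the payoff in $H$ is within $\eta$ of $100\,h(u,v)-1$, and $N_{uv}\in\{-2,0\}$. Otherwise it is within $\eta$ of $100\,h(u,v)+1$, and $N_{uv}\in\{0,2\}$. So case (1) holds.

Conversely, let $H$ be decomposable with $\|G-H\|<3/2$, and let $M'$ be its first player's matrix. Differences within a column of $M$ and of $M'$ then disagree by less than $3$, and rectangle sums by less than $6$. We derive a partition into triangles in four steps.

\medskip\noindent\emph{Step 1: $H$ is not a reordered sum.}
In a sum, each entry outside the diagonal blocks is maximal in its column. Every column of $M$ contains $202$, while $M_{uv}\le102$ if $h(u,v)\le1$. So row $u$ and column $v$ would belong to the same summand whenever $h(u,v)\le1$. These pairs connect all rows and columns, leaving one summand empty. Hence $H$ is a reordered product, and every row and column has two coordinates.

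\medskip\noindent\emph{Step 2: both factors have at least two rows and two columns.}
If a factor had just one row, it would have at least two columns. Then two distinct columns of $M'$ would differ by a constant, and all rectangle sums on them would vanish. This contradicts \eqref{eq:diag}. A factor with just one column is excluded in the same way.

\medskip\noindent\emph{Step 3: one factor records the parts.}
Since $h$ is a pseudometric, $\osc(h(u,\cdot)-h(u',\cdot))=2h(u,u')$. Also $\osc(N_u-N_{u'})\le8$. By Lemma~\ref{lem:osc}, there are pseudometrics $d_1,d_2$ on the rows of the factors such that
\[|d_1(u_1,u_1')+d_2(u_2,u_2')-200\,h(u,u')|<14\]
for all rows $u=(u_1,u_2)$ and $u'=(u_1',u_2')$. In particular, each value of $d_r$ is within $14$ of a multiple of $200$. Let $h_r$ be $d_r/200$ rounded to the nearest integer. Then
\[h(u,u')=h_1(u_1,u_1')+h_2(u_2,u_2'),\]
and so $h_1,h_2$ are pseudometrics too.

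Group points at distance zero into classes. The six classes of $h$ are the products of a class of $h_1$ and a class of $h_2$. Each special vertex is a class on its own, so both $h_1$ and $h_2$ have a singleton class. By Step 2 each has at least two classes. We may thus name the factors so that $h_1$ has two classes and $h_2$ has three.

The three special rows are at distance $1$ from each other, so any two agree in one coordinate. Hence all three agree in the same coordinate. It is the first, because $h_1$ has only two classes. Consequently all classes of $h_2$ are singletons. An ordinary row lies in the other class of $h_1$, and is at distance $1$ from the special row of its part. It therefore shares its second coordinate with that row. So the second coordinate of a row is its part.

The same argument shows that one coordinate of a column is its part, and that the special columns agree in the other coordinate. Suppose the part were the first coordinate. Two special vertices would then differ only in the second coordinate as rows, and only in the first as columns. Their rectangle sum in $M'$ would vanish, contradicting \eqref{eq:diag}. So the part is the second coordinate for columns as well.

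\medskip\noindent\emph{Step 4: the other factor records triangles.}
Let $\alpha(u)$ and $\beta(u)$ be the first coordinates of $u$ as a row and as a column, and let $M^1$ be the first player's matrix in the first factor. By Step 3, $\beta$ divides the ordinary vertices into triples with one vertex in each part. Let $v_1,v_2,v_3$ be such a triple, and put $g(i)=M^1_{i,\beta(v_1)}$. For ordinary $u,u'$ in a common part and each $r\in\{1,2,3\}$, we have
\begin{equation}\label{eq:column}
\bigl|g(\alpha(u'))-g(\alpha(u))-(N_{u'v_r}-N_{uv_r})\bigr|<3 .
\end{equation}
Taking $u=v_r$ shows that $g(i)>g(\alpha(v_r))+1$ for every other first coordinate $i$ of an ordinary row. So $\alpha(v_1)=\alpha(v_2)=\alpha(v_3)$.

Suppose $v_sv_r$ is not an edge, where $s\ne r$. Choose a neighbour $u'$ of $v_r$ in the part of $v_s$. It is ordinary and differs from $v_s$. Then \eqref{eq:column} with $u=v_s$ gives $g(\alpha(u'))<g(\alpha(v_s))+1$, a contradiction. Hence every triple is a triangle.
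\end{proof}

\begin{corollary}
Let $1\le r<3/2$, and assume $\mathrm P\ne\mathrm{NP}$. Consider the task of finding a decomposable game within $r\eps$ of $G$, together with its decomposition, given $\eps$ and a reduced game $G$ within $\eps$ of a $\lambda$-decomposable reordered product. This task has no polynomial-time algorithm even for $\lambda=1$. In particular, it is not fixed-parameter tractable in $\lambda$.
\end{corollary}
\begin{proof}
Choose a rational $\eta>0$ with $r(1+\eta)<3/2$. Running such an algorithm with $\eps=1+\eta$ for its time bound, and checking its output, would distinguish the cases of Theorem~\ref{thm:undominated}.
\end{proof}

\section{The algorithm}
It remains to show that, for reduced games, no unbounded ratio is hard.

\begin{theorem}\label{thm:algorithm}
There are an absolute constant $c$ and a polynomial-time algorithm with the following property. The input is a reduced $n_1n_2\times m_1m_2$ game $G$ with rational payoffs, together with $n_1,n_2,m_1,m_2$, where $n_1m_1>1$ and $n_2m_2>1$. The output is a reordered product of an $n_1\times m_1$ game and an $n_2\times m_2$ game. Its distance from $G$ is at most $c$ times the least distance of any such product from $G$.
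\end{theorem}

By Lemma~\ref{lem:osc}, the rows of a near-product carry a pseudometric that is almost a sum of two. We recover the two coordinates by projecting onto layers of the product, a noise-tolerant form of the projections onto gated sets in \cite{dress}. To group the rows afterwards, we use the approximation algorithm for the capacitated $k$-centre problem.

\begin{fact}[Khuller and Sussmann \cite{khuller}]\label{fact:centre}
Let $I$ be a finite set with symmetric nonnegative rational distances satisfying the triangle inequality, and let $kL\ge|I|$. In polynomial time one can choose at most $k$ centres in $I$ and assign every point to a centre, at most $L$ points to each, so that the largest distance from a point to its centre is at most six times the optimum.
\end{fact}

Write $[n]=\{1,\dots,n\}$. An \emph{arrangement} of a set $I$ is a bijection $\varphi:[n_1]\times[n_2]\to I$. Given a pseudometric $d$ on $I$, call $\varphi$ \emph{$\gamma$-additive} if there are pseudometrics $d_1$ on $[n_1]$ and $d_2$ on $[n_2]$ with
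\[|d(\varphi(s,t),\varphi(s',t'))-d_1(s,s')-d_2(t,t')|\le\gamma\qquad\text{for all }s,s',t,t'.\]

\begin{lemma}\label{lem:list}
Given $n_1,n_2$ and a rational pseudometric $d$ on a set $I$ of size $n_1n_2$, one can compute in polynomial time a list of arrangements with the following property. For every $\gamma\ge0$ and every $\gamma$-additive $\varphi$, there are a listed $\psi$ and permutations $\alpha$ of $[n_1]$ and $\beta$ of $[n_2]$ such that
\[d\bigl(\varphi(s,t),\psi(\alpha(s),\beta(t))\bigr)\le631\gamma\qquad\text{for all }s,t.\]
\end{lemma}

\begin{proof}
Fix any $a\in I$. For each pair $(o^1,o^2)\in I^2$, produce one arrangement as follows.
\begin{enumerate}
\item For $r\in\{1,2\}$ and $p\in I$, let $\pi_r(p)$ be a point $q$ minimizing
\[f_{r,p}(q)=d(p,q)+2d(q,o^r)-2d(q,a).\]
Define the pseudometric $e_r(p,p')=d(\pi_r(p),\pi_r(p'))$.
\item Apply Fact~\ref{fact:centre} to $e_1$ with $k=n_1$ and $L=n_2$. This gives $n_1$ clusters of size exactly $n_2$, with centres $c^1_1,\dots,c^1_{n_1}$. Obtain $c^2_1,\dots,c^2_{n_2}$ from $e_2$ symmetrically.
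\item Using bipartite matching, find an arrangement $\psi$ that minimizes
\[\max_{s,t}\ \bigl(e_1(\psi(s,t),c^1_s)+e_2(\psi(s,t),c^2_t)\bigr).\]
\end{enumerate}

Now let $\varphi$ be $\gamma$-additive. Use it to write points as pairs $p=(p_1,p_2)$, and put $d^*=d_1+d_2$. Choose $b_r\in[n_r]$ as far from $a_r$ as possible with respect to $d_r$. We analyse the run with $o^1=(a_1,b_2)$ and $o^2=(b_1,a_2)$.

Fix $p$, and let $\hat p=(p_1,b_2)$. Let $f^*$ be $f_{1,p}$ with $d^*$ in place of $d$. By the triangle inequality and the choice of $b_2$,
\begin{align*}
f^*(q)&=d_1(p_1,q_1)+d_2(p_2,q_2)+2d_2(q_2,b_2)-2d_2(q_2,a_2)\\
&\ge d_1(p_1,q_1)+d_2(q_2,b_2)+d_2(p_2,b_2)-2d_2(b_2,a_2)\\
&=d^*(q,\hat p)+f^*(\hat p).
\end{align*}
Since $|f_{1,p}-f^*|\le5\gamma$, the minimizer satisfies $d^*(\pi_1(p),\hat p)\le10\gamma$. The same reasoning applies to $\pi_2$. Therefore
\begin{equation}\label{eq:er}
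|e_r(p,p')-d_r(p_r,p'_r)|\le21\gamma\qquad(r=1,2).
\end{equation}

The sets $\{p:p_1=s\}$ partition $I$ into $n_1$ sets of size $n_2$ and $e_1$-diameter at most $21\gamma$. So the clusters of step 2 have radius at most $126\gamma$. All these sets and clusters have the same size. By Hall's theorem there is thus a permutation $\alpha$ such that $\{p:p_1=s\}$ meets cluster $\alpha(s)$ for every $s$. It follows that $e_1(p,c^1_{\alpha(p_1)})\le147\gamma$ for all $p$. Similarly, there is a permutation $\beta$ with $e_2(p,c^2_{\beta(p_2)})\le147\gamma$ for all $p$.

Placing each $p$ at $(\alpha(p_1),\beta(p_2))$ shows that the optimum in step 3 is at most $294\gamma$. Hence $p$ and $p'=\psi(\alpha(p_1),\beta(p_2))$ satisfy $e_1(p,p')+e_2(p,p')\le588\gamma$. By \eqref{eq:er} we get $d^*(p,p')\le630\gamma$, and so $d(p,p')\le631\gamma$.
\end{proof}

On the rows of a game $(A,B)$ we use the pseudometric
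\[d(i,i')=\osc(A_i-A_{i'})+\osc(B_i-B_{i'}),\]
and on its columns the analogous one. The next lemma is the only place where we need the game to be reduced.

\begin{lemma}\label{lem:move}
Let $G$ be reduced. Let $G'$ arise by replacing each row $i$ with row $\sigma(i)$, where $\sigma$ is a permutation and $d(i,\sigma(i))\le\delta$ for all $i$. Then $\|G-G'\|\le\delta$. The same holds for columns.
\end{lemma}
\begin{proof}
The vector $A_i-A_{\sigma(i)}$ is neither positive throughout nor negative throughout, and its oscillation is at most $\delta$. So its entries lie in $[-\delta,\delta]$, and the first player's payoffs contribute at most $\delta$ to the maximum in Definition~\ref{def:dist}. Those of the second player contribute $\frac12\max_i\osc(B_i-B_{\sigma(i)})\le\delta/2$. For columns, exchange the players.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Apply Lemma~\ref{lem:list} to the rows and to the columns of $G$. For each pair of listed arrangements, compute a nearest product by linear programming. Return the best result.

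Let $\eps$ be the optimal distance, and consider arrangements of the rows and columns that attain it. By Lemma~\ref{lem:osc} both are $8\eps$-additive. So, up to permutations within the factors, each agrees with a listed arrangement to within $\delta=631\cdot8\eps$ in every position. Permuting rows keeps the game reduced and preserves the pseudometric on columns. We may therefore apply Lemma~\ref{lem:move} first to the rows and then to the columns. Permutations within the factors take products to products. Hence, under the listed arrangements, $G$ is within $\eps+2\delta=10097\eps$ of a product.
\end{proof}

Trying all dimensions approximates the distance to the nearest reordered product within the same ratio. In particular, one can decide in polynomial time whether this distance is zero for a reduced game. If the distance is $\eps$, then equilibria of the two computed factors combine, by \cite[Theorem 2]{jp}, to a $2c\eps$-equilibrium of $G$.

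By Corollary~\ref{cor:general}, unless $\mathrm P=\mathrm{NP}$, one can neither drop the assumption that $G$ is reduced nor replace $\|\cdot\|$ by $\|\cdot\|_\infty$ in Theorem~\ref{thm:algorithm}. We have not optimized $c$, and the best constant remains open. By Theorem~\ref{thm:undominated} it is at least $3/2$, unless $\mathrm P=\mathrm{NP}$.

\end{document}
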